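# Hidden convexity of nonlinear moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for nonlinear moving horizon estimation (MHE) usually presuppose the global solution of a nonconvex program. We show that detectability allows this program to be replaced by a strongly convex one. We consider systems with bounded Lipschitz Jacobians and convex constraints that are exponentially incrementally input/output-to-state stable (δ-IOSS) near the constraint set. The quadratic weights are arbitrary, and the discount factor is sufficiently close to one. The new program is strongly convex for every horizon and all data. A Gauss–Newton-type iteration solves it from any starting point at a horizon-independent rate, and the resulting estimator is robustly exponentially stable for sufficiently long horizons. If the system is also stabilizable through its disturbances, the program returns the global minimizer of the original problem whenever the prior error and the disturbances are below a horizon-independent threshold. For arbitrary data, the distance between the two solutions is bounded in terms of only those errors and disturbances that exceed the threshold. In general, the construction is an existence result. It is explicit under the linear matrix inequalities (LMIs) that Schiller et al. introduced to verify δ-IOSS.

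**Index terms:** Moving horizon estimation; state estimation; incremental system properties; global optimization.

## I. Introduction

MHE estimates the state of a system by fitting a model trajectory to the latest measurements [2, Chap. 4]. Schiller, Muntwiler, Köhler, Zeilinger, and Müller [1] proved that a discounted least-squares fit is robustly stable for exponentially δ-IOSS systems, and they gave LMIs that certify this property. Their guarantee concerns a global minimizer of a nonconvex nonlinear program (NLP), whereas NLP solvers return local ones. Even under these LMIs and without noise, local minimizers can keep the estimation error away from zero forever (Section V). We show that the property which makes the global minimizer stable also makes it accessible to convex optimization.

### Related work

The stability results in [1], [3], [4] compare the computed cost with the cost of the unknown true trajectory. They therefore need global optimality, at least up to a factor.

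Suboptimal MHE avoids this requirement by inheriting stability from an auxiliary observer [5], [6]; see also the pre-estimation approach of [7]. These schemes do not guarantee proximity to the optimal estimate. Guarantees for real-time iterations are local [8]. The analysis of imperfect optimization in [9] assumes a convex cost. The sequence of quadratic programs in [10] converges under a contraction hypothesis, in general to a point that is not stationary for the NLP. Semidefinite relaxations of many estimation problems are exact near noise-free data [11], but that theory concerns a problem of fixed size.

In data assimilation, a penalized synchronization term is used to suppress local minima [12]. Contracting predictors are known to give smoothness bounds that do not grow with the length of the record [13]. These two observations are the closest precursors of our construction. We also use exact penalties [14], weak convexity and prox-linear steps [15], and a comparison of pasted trajectories of the kind familiar from turnpike theory, cf. [16].

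### Contribution

We express the states as functions of the initial state, the disturbances, and the outputs, using maps with fading memory. We then penalize the constraints of the NLP by a sum of unsquared norms. Under the regularity conditions of Section II, this leads to the following results.

1. For a sufficiently small penalty weight, independent of the horizon, the problem is globally strongly convex (Theorem 1). Every iterate of a simple solver satisfies an $M$-step Lyapunov inequality (Theorem 2).
2. Under stabilizability, and for discount factors near one, this small penalty is exact below a horizon-independent noise threshold. For all data, the optimality gap is controlled by the exceedances of that threshold (Theorem 3). The convex estimator therefore tracks the globally optimal one from any initial guess, provided the horizon is long enough (Corollary 1).
3. The required maps have a closed form under the LMIs of [1] (Theorem 4). They exist for every system that is exponentially δ-IOSS near the constraint set (Theorem 5).

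The second item is the main result. Convexity limits the penalty weight from above, while exactness limits it from below. We show that the two requirements are compatible uniformly in the horizon, although the noise is persistent.

### Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|v\|_P^2=v^\top Pv$. The largest generalized eigenvalue is $\lambda_{\max}(P_2,P_1)$. Fix cost weights $\bar P,\bar Q,\bar R\succ0$. For states, disturbances, and outputs, set
$$|x|=\|x\|_{\bar P},\qquad |w|=\|w\|_{\bar Q},\qquad |y|=\|y\|_{\bar R}.$$
Tuples carry the root sum of squares. Operator norms, distances, and projections refer to these norms unless stated otherwise. Finally, $[v]_\delta=|v|$ if $|v|>\delta$, and $[v]_\delta=0$ otherwise.

## II. Problem setup and preliminaries

Consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$
where the input $u_t\in\mathbb U$ is known and $y_t\in\mathbb R^p$ is measured. The vector $w_t$ collects process and measurement noise. A trajectory is *admissible* if all its states lie in $\mathbb X\subseteq\mathbb R^n$ and all its disturbances lie in $\mathbb W\subseteq\mathbb R^q$. The true trajectory is admissible. The following assumption holds throughout.

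**Assumption 1 (Regularity).** The sets $\mathbb X$ and $\mathbb W$ are closed and convex. Uniformly in $u\in\mathbb U$, the Jacobian of $(f,h)$ with respect to $(x,w)\in\mathbb R^n\times\mathbb R^q$ is bounded by $L_1$ and is $L_2$-Lipschitz.

If the constraint sets are compact and $f,h$ are $C^2$, these bounds can be arranged by modifying $f,h$ away from the constraints.

Detectability is understood as in [1, Ass. 1], but on a neighborhood of the constraints.

**Assumption 2 (Exponential δ-IOSS).** There exist $r>0$, $\eta\in(0,1)$, $P_1,P_2,Q,R\succ0$, and a function $W_\delta$ such that
$$\begin{gathered}\|x-\tilde x\|_{P_1}^2\le W_\delta(x,\tilde x)\le\|x-\tilde x\|_{P_2}^2,\\ W_\delta(f(x,u,w),f(\tilde x,u,\tilde w))\le\eta W_\delta(x,\tilde x)+\|w-\tilde w\|_Q^2+\|h(x,u,w)-h(\tilde x,u,\tilde w)\|_R^2\end{gathered}\tag{2}$$
for all $u\in\mathbb U$, all $x,\tilde x$ within distance $r$ of $\mathbb X$, and all $w,\tilde w$ within distance $r$ of $\mathbb W$.

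The next assumption is needed only for exactness. It says that a small jump in a trajectory can be repaired through the disturbances.

**Assumption 3 (Stabilizability).** There exist $a_0,c_s>0$ and $\rho_s\in(0,1)$ with the following property. Let $x_0,\dots,x_N\in\mathbb X$ and $(u_j,w_j)\in\mathbb U\times\mathbb W$, $j\in\mathbb I_{[0,N-1]}$, satisfy $x_{j+1}=f(x_j,u_j,w_j)$ for $j\ge1$. Suppose that
$$m:=|x_1-f(x_0,u_0,w_0)|\le a_0,\qquad |w_0|\le a_0.$$
Then there is an admissible trajectory with the same inputs and $x_0'=x_0$ such that
$$|x_j'-x_j|+|w_j'-w_j|\le c_s\rho_s^{\,j}m,\qquad j\in\mathbb I_{[0,N-1]}.$$

**Remark 1.** Assumption 3 holds in two standard cases.

(a) There are no constraints, and the system is exponentially incrementally stabilizable through $w$ (compare [3]). That is, every trajectory can be tracked from any initial state, with state and disturbance deviations bounded by a decaying exponential times the initial deviation. One keeps $w_0$ and tracks the given trajectory from time one on.

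(b) Process noise acts on every state, as in the examples of [1]. Precisely, $0\in\operatorname{int}\mathbb W$, and $\partial_wf(x,u,0)$ has a right inverse $B^\dagger$ that is bounded uniformly on $\mathbb X\times\mathbb U$. For small $a_0$, the map $v\mapsto v+x_1-f(x_0,u_0,w_0+B^\dagger v)$ is a $\frac12$-contraction of the ball $|v|\le2m$ into itself. Its fixed point removes the jump by changing $w_0$ alone. State constraints may be active in this case.

## III. Convex moving horizon estimation

### A. Moving horizon estimator formulation

At time $t$, the estimator uses the last $M_t=\min\{t,M\}$ measurements and the prior $\bar x=\hat x_{t-M_t}$. When discussing a single window, we shift its start to zero and write $M$ for $M_t$.

The decision variable is $\xi=(\xi_0,\dots,\xi_M)$, where $\xi_0$ is the initial state and $\xi_j=(\hat w_{j-1},\hat y_{j-1})$ for $j\ge1$. It ranges over the convex set $\Xi=\mathbb X\times(\mathbb W\times\mathbb R^p)^M$. For a discount factor $\gamma\in(0,1]$, define
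$$\omega_j=\gamma^{M-j},\qquad\|\xi\|^2=\sum_{j=0}^M\omega_j|\xi_j|^2,\qquad V(\xi)=\|\xi-\xi^{\rm d}\|^2,\tag{3}$$
where $\xi^{\rm d}=(\bar x,(0,y_0),\dots,(0,y_{M-1}))$ contains the data. The standard MHE problem is
$$V^*=\min\{V(\xi):\ \xi\text{ is generated by an admissible trajectory of (1)}\}.\tag{4}$$
The cost in [1] has weights $(2P_2,2Q,R)$ and $\gamma\in[\eta,1)$. The feasible set of (4) is closed and nonempty, so a global minimizer $\xi^*$ exists.

Let $\xi^\circ$ correspond to the true trajectory, and set $b=\xi^{\rm d}-\xi^\circ$. Then $|b_0|=|\bar x-x_0|$ and $|b_j|=|w_{j-1}|$ for $j\ge1$.

**Definition 1 (Reconstruction).** A *reconstruction with rate* $\rho\in(0,1)$ is a family of globally defined $C^1$ maps $\chi_j(\xi)=\chi_j(\xi_0,\dots,\xi_j)\in\mathbb R^n$, which may depend on the inputs, with two properties. First, $\chi_0(\xi)=\xi_0$, and $\chi_j(\xi)$ is the $j$th state whenever $\xi$ is generated by an admissible trajectory. Second, there are constants $c_1,c_2$, independent of $j$ and of the inputs, such that for all $\xi,\Delta$,
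$$|\chi_j(\xi+\Delta)-\chi_j(\xi)|\le c_1\sum_{i\le j}\rho^{j-i}|\Delta_i|,\tag{5a}$$
$$|\chi_j(\xi+\Delta)-\chi_j(\xi)-D\chi_j(\xi)\Delta|\le c_2\sum_{i\le j}\rho^{j-i}|\Delta_i|^2.\tag{5b}$$

Reconstructions are built in Section IV. For now, fix one, fix $\gamma_0\in(\rho,1)$, and let $\gamma\in[\gamma_0,1]$. With $\tau=\rho/\gamma_0<1$, we have
$$\omega_j\rho^{j-i}\le\omega_i\tau^{j-i}\qquad(i\le j).\tag{6}$$
Let $\kappa\ge1$ be such that, for all $M$,
$$|\chi_M(\xi)-\chi_M(\xi')|^2\le\kappa\|\xi-\xi'\|^2.\tag{7}$$
By (5a) and Cauchy–Schwarz, $\kappa=c_1^2/(1-\rho)$ is always valid.

For $j\in\mathbb I_{[1,M]}$, substitute the reconstruction into the constraints of (4):
$$r_j(\xi)=\big(\chi_j-f(\chi_{j-1},u_{j-1},\hat w_{j-1}),\ \ \hat y_{j-1}-h(\chi_{j-1},u_{j-1},\hat w_{j-1}),\ \ \chi_j\big).$$
With $\mathbb K=\{0\}\times\{0\}\times\mathbb X$, set
$$\psi_j(\xi)=\operatorname{dist}(r_j(\xi),\mathbb K),\qquad\Psi(\xi)=\sum_{j=1}^M\omega_j\psi_j(\xi).$$
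A point $\xi\in\Xi$ is feasible for (4) if and only if $\Psi(\xi)=0$. For a penalty weight $\mu>0$, the proposed estimator is
$$\hat\xi=\arg\min_{\xi\in\Xi}J(\xi),\qquad J=V+\mu\Psi,\qquad\hat x_t=\operatorname{proj}_{\mathbb X}\chi_M(\hat\xi).\tag{8}$$

### B. Convexity and Lyapunov-based stability analysis

Let $\Psi(\xi';\xi)$ be obtained from $\Psi(\xi')$ by replacing each $r_j(\xi')$ with $r_j(\xi)+Dr_j(\xi)(\xi'-\xi)$. This function is nonnegative and convex in $\xi'$. Define
$$\ell=1+2c_1+L_1\Big(1+\frac{c_1}\rho\Big),\qquad K=\frac1{1-\tau}\left[c_2\Big(2+\frac{L_1}\rho\Big)+\frac{L_2}2\Big(1+\frac{c_1^2}{\rho(1-\rho)}\Big)\right].$$

**Proposition 1.** For all $M$, $\xi$, and $\Delta$,
$$|\psi_j(\xi+\Delta)-\psi_j(\xi)|\le\ell\sum_{i\le j}\rho^{j-i}|\Delta_i|,\tag{9a}$$
$$|\Psi(\xi+\Delta)-\Psi(\xi+\Delta;\xi)|\le K\|\Delta\|^2.\tag{9b}$$

*Proof.* Let $A_j$ and $B_j$ be the left-hand sides of (5a) and (5b). The increment of $r_j$ is at most $2A_j+|\Delta_j|+L_1(A_{j-1}+|\Delta_j|)$. Since distance functions are 1-Lipschitz, (9a) follows.

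The linearization error of $r_j$ is at most
$$2B_j+L_1B_{j-1}+\tfrac{L_2}2\big(A_{j-1}^2+|\Delta_j|^2\big).$$
By Cauchy–Schwarz, $A_{j-1}^2\le\frac{c_1^2}{\rho(1-\rho)}\sum_{i\le j}\rho^{j-i}|\Delta_i|^2$. The error is therefore at most $(1-\tau)K\sum_{i\le j}\rho^{j-i}|\Delta_i|^2$. Multiplying by $\omega_j$, summing over $j$, and using (6) gives (9b). ∎

From now on, fix $\mu>0$ such that
$$\sigma:=\mu K<1.$$
This choice depends neither on the horizon nor on the data. To solve (8), we use the prox-linear iteration [15]
$$\xi^{k+1}=\arg\min_{\xi\in\Xi}J_k(\xi),\qquad J_k(\xi)=V(\xi)+\mu\Psi(\xi;\xi^k)+\sigma\|\xi-\xi^k\|^2.\tag{10}$$

**Theorem 1 (Convexity).** For every horizon and all data, $J-(1-\sigma)\|\cdot\|^2$ is convex. Thus (8) has a unique minimizer and no other stationary point. Moreover:

(i) Every global minimizer $\xi^*$ of (4) satisfies $(1-\sigma)\|\xi^*-\hat\xi\|^2\le V^*-J(\hat\xi)$. If $\Psi(\hat\xi)=0$, then $\hat\xi$ is the unique global minimizer of (4).

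(ii) The map $\xi^{\rm d}\mapsto\hat\xi$ is Lipschitz with constant $1/(1-\sigma)$.

(iii) From any $\xi^0$, the iterates (10) satisfy $\|\xi^k-\hat\xi\|^2\le\sigma^k\|\xi^0-\hat\xi\|^2$.

*Proof.* Let $\xi=s\xi'+(1-s)\xi''$ with $s\in[0,1]$. Convexity of $\Psi(\cdot\,;\xi)$ and (9b) give
$$\Psi(\xi)\le s\Psi(\xi';\xi)+(1-s)\Psi(\xi'';\xi)\le s\Psi(\xi')+(1-s)\Psi(\xi'')+Ks(1-s)\|\xi'-\xi''\|^2.$$
Hence $\Psi+K\|\cdot\|^2$ is convex, which proves the first claim. Consequently,
$$J(\xi)\ge J(\hat\xi)+(1-\sigma)\|\xi-\hat\xi\|^2\qquad(\xi\in\Xi).\tag{11}$$
Since $J=V$ on the feasible set of (4), (i) follows.

For (ii), write (11) for two data vectors, each at the minimizer belonging to the other. Adding the two inequalities gives
$$(1-\sigma)\|\hat\xi-\hat\xi'\|^2\le\langle\hat\xi-\hat\xi',\xi^{\rm d}-\xi^{{\rm d}\prime}\rangle.$$

For (iii), (9b) gives $J\le J_k\le J+2\sigma\|\cdot-\xi^k\|^2$. As $J_k-(1+\sigma)\|\cdot\|^2$ is convex, every $\xi\in\Xi$ satisfies
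$$J(\xi)+2\sigma\|\xi-\xi^k\|^2\ge J_k(\xi^{k+1})+(1+\sigma)\|\xi-\xi^{k+1}\|^2.\tag{12}$$
Take $\xi=\hat\xi$ and bound $J_k(\xi^{k+1})\ge J(\xi^{k+1})$ from below by (11). This yields $\|\xi^{k+1}-\hat\xi\|^2\le\sigma\|\xi^k-\hat\xi\|^2$. ∎

Let $e_t=x_t-\hat x_t$ and $c_\sigma=4/(2-\sigma)^2\in[1,4)$.

**Theorem 2 ($M$-step Lyapunov function).** The estimator (8) satisfies
$$|e_t|^2\le\kappa c_\sigma\Big(\gamma^{M_t}|e_{t-M_t}|^2+\sum_{j=1}^{M_t}\gamma^{j-1}|w_{t-j}|^2\Big).\tag{13}$$
The same holds if $\hat\xi$ is replaced by any iterate of (10) started at $\xi^0=\xi^{\rm d}$. If $\kappa c_\sigma\gamma^M\le\lambda^M$ for some $\lambda\in(0,1)$, the estimator is robustly globally exponentially stable (RGES):
$$|e_t|^2\le\kappa c_\sigma\Big(\lambda^t|e_0|^2+\sum_{j=1}^t\lambda^{j-1}|w_{t-j}|^2\Big).\tag{14}$$

*Proof.* Set $\Delta=\xi^k-\xi^\circ$ and $\Delta'=\xi^{k+1}-\xi^\circ$. We have $J(\xi^\circ)=\|b\|^2$ and $J_k(\xi^{k+1})\ge\|\Delta'-b\|^2+\sigma\|\Delta'-\Delta\|^2$. Thus (12) at $\xi=\xi^\circ$ gives
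$$(2+2\sigma)\|\Delta'\|^2\le2\|b\|\|\Delta'\|+2\sigma\|\Delta\|\|\Delta'\|+\sigma\|\Delta\|^2.$$
If $\|\Delta'\|\ge\|\Delta\|$, this implies $(2-\sigma)\|\Delta'\|\le2\|b\|$. Since $\|\xi^0-\xi^\circ\|=\|b\|$, induction shows that $\|\xi^k-\xi^\circ\|^2\le c_\sigma\|b\|^2$ for all $k$. The bound passes to the limit $\hat\xi$.

Now (7) and nonexpansiveness of the projection give (13). Since $\lambda\ge\gamma$, (14) follows by induction in steps of $M$, as in [1, Cor. 1]. ∎

### C. Recovery of the global minimizer

The preceding proof bounds only a weighted sum over the whole window. Exactness requires a bound at each stage, which the next lemma provides. Set
$$\nu=\frac{2\mu\ell}{(1-\tau)(1-\sqrt\tau)}.$$

**Lemma 1 (Localization).** Let $\varepsilon\in(0,1-\sqrt\tau]$, $\theta=1-\varepsilon$, and $\gamma\ge\sqrt\theta$. Set $\Delta=\hat\xi-\xi^\circ$ and $\alpha_{ki}=\theta^{|i-k|}\omega_i/\omega_k$. Then, for every $k\in\mathbb I_{[0,M]}$,
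$$\sum_i\alpha_{ki}\le\frac4\varepsilon,\qquad\sum_i\alpha_{ki}|\Delta_i|^2\le8\sum_i\alpha_{ki}|b_i|^2+8\varepsilon\nu^2.\tag{15}$$

*Proof.* The first bound follows from $\alpha_{ki}\le\theta^{|i-k|/2}$.

For an integer $l\ge0$, let $I=\{i\in\mathbb I_{[0,M]}:|i-k|\le l\}$. Let $\tilde\xi\in\Xi$ agree with $\xi^\circ$ on $I$ and with $\hat\xi$ elsewhere. By (9a), $\psi_j(\xi^\circ)=0$, and $\psi_j(\hat\xi)\ge0$,
$$\psi_j(\tilde\xi)-\psi_j(\hat\xi)\le\begin{cases}0,&j<k-l,\\ \ell\sum_{i<k-l}\rho^{j-i}|\Delta_i|,&j\in I,\\ \ell\sum_{i\in I}\rho^{j-i}|\Delta_i|,&j>k+l.\end{cases}$$
Sum these bounds with weights $\omega_j$ and use (6). The inequality $J(\hat\xi)\le J(\tilde\xi)$ then gives
$$\sum_{i\in I}\omega_i\big(|\Delta_i|^2-2|b_i||\Delta_i|\big)\le\frac{\mu\ell}{1-\tau}\sum_i\tau^{|l-|i-k||}\omega_i|\Delta_i|.$$
Multiply by $\varepsilon\theta^l/\omega_k$ and sum over $l\ge0$. For integers $d\ge0$, we have $\sum_{l\ge d}\varepsilon\theta^l=\theta^d$. Since $\tau/\theta\le\sqrt\tau$, we also have $\sum_{l\ge0}\theta^l\tau^{|l-d|}\le2\theta^d/(1-\sqrt\tau)$. Therefore
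$$\sum_i\alpha_{ki}|\Delta_i|^2\le\sum_i\alpha_{ki}(2|b_i|+\varepsilon\nu)|\Delta_i|.$$
By Cauchy–Schwarz, the left-hand side is at most $\sum_i\alpha_{ki}(2|b_i|+\varepsilon\nu)^2$, which implies (15). ∎

A reconstruction remains one if its rate is increased. The condition $\rho\ge\rho_s$ below can therefore be arranged before $\gamma_0$ and $\mu$ are chosen.

**Theorem 3 (Exactness and optimality gap).** Let Assumption 3 hold, and let $\rho\ge\rho_s$. There exist $\delta>0$, $C>0$, and $\gamma_*\in[\gamma_0,1)$ such that, for all $\gamma\in[\gamma_*,1]$, all horizons, all priors, and all admissible true trajectories, every global minimizer $\xi^*$ of (4) satisfies
$$(1-\sigma)\|\xi^*-\hat\xi\|^2\le V^*-J(\hat\xi)\le C\Big(\gamma^M[\bar x-x_0]_\delta^2+\sum_{j=1}^M\gamma^{j-1}[w_{M-j}]_\delta^2\Big).\tag{16}$$
In particular, if $|\bar x-x_0|\le\delta$ and $|w_j|\le\delta$ for all $j$, then the solution of the convex problem (8) is the unique global minimizer of the nonconvex problem (4).

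The proof is in Appendix A.

We next compare the two recursive estimators, each using its own past estimates as priors. Let $x_t^*$ be the estimate obtained by solving (4) globally at every time, with $x_0^*=\hat x_0$.

**Corollary 1 (Convex MHE tracks optimal MHE).** In the setting of Theorem 3, let $\gamma_*\le\gamma<\lambda<1$. There exist $\delta',C'>0$ such that, for every $M$ with $4\kappa\gamma^M\le(1-\sigma)^2\lambda^M$ and all $t\ge0$,
$$|\hat x_t-x_t^*|^2\le C'S_t,\qquad S_t:=\lambda^t[e_0]_{\delta'}^2+\sum_{j=1}^t\lambda^{j-1}[w_{t-j}]_{\delta'}^2.\tag{17}$$

*Proof.* From $V(\xi^*)\le V(\xi^\circ)$, we get $\|\xi^*-\xi^\circ\|\le2\|b\|$. Hence $e_t^*=x_t-x_t^*$ satisfies (13) and (14) with $4$ in place of $c_\sigma$. Choose $\delta'^2=(1-\lambda)\delta^2/(8\kappa)$. Then $|e_t^*|^2\le4\kappa S_t+\delta^2/2$, and so $[e_t^*]_\delta^2\le8\kappa S_t$.

Let $\tilde\xi$ solve (8) with the prior $x^*_{t-M_t}$. Theorem 3 gives $(1-\sigma)\|\xi^*-\tilde\xi\|^2\le8\kappa CS_t$. With $d_t=|\hat x_t-x_t^*|^2$, Theorem 1(ii) gives $\|\hat\xi-\tilde\xi\|^2\le\gamma^{M_t}d_{t-M_t}/(1-\sigma)^2$. By (7),
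$$d_t\le\frac{2\kappa\gamma^{M_t}}{(1-\sigma)^2}\,d_{t-M_t}+\frac{16\kappa^2C}{1-\sigma}\,S_t.$$
For $t\le M$, the first term vanishes because $d_0=0$. For $t>M$, its coefficient is at most $\lambda^M/2$, and $\lambda^MS_{t-M}\le S_t$. Induction proves (17) with $C'=32\kappa^2C/(1-\sigma)$. ∎

Under persistent disturbances bounded by $\delta'$, the two estimators thus converge to each other exponentially from any initial error. An occasional larger disturbance separates them only temporarily. For unconstrained systems with Gaussian disturbances of covariance $s^2I$, the expectation of the sum in (17) is $O(e^{-c/s^2})$ as $s\to0$, for some $c>0$.

### D. Full information estimation

Theorems 1 and 3 include $\gamma=1$ and $M=t$. Under the assumptions of Theorem 3, the undiscounted least-squares problem on a record of any length is therefore solved exactly by (8) when $|e_0|\le\delta$ and $\sup_t|w_t|\le\delta$. The convex estimator also has an error bound that needs neither discounting nor Assumption 3.

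**Corollary 2.** Let $\gamma=1$ and $M=t$. For every $\varepsilon\in(0,1-\sqrt\tau]$ and $\theta=1-\varepsilon$,
$$|e_t|^2\le\frac{8c_1^2}{1-\rho}\Big(\theta^t|e_0|^2+\sum_{j=1}^t\theta^{j-1}|w_{t-j}|^2+\varepsilon\nu^2\Big).$$
In particular, bounded disturbances give bounded errors, and $w_t\to0$ implies $e_t\to0$.

*Proof.* By (5a) and Cauchy–Schwarz, $|e_t|^2\le\frac{c_1^2}{1-\rho}\sum_i\rho^{t-i}|\Delta_i|^2$. Use $\rho\le\theta$ and Lemma 1 with $k=t$. Convergence follows because $\varepsilon$ can be taken arbitrarily small. ∎

### E. Discussion

The schemes in [5], [6] use an observer to protect a suboptimal estimate against divergence. Here the reconstruction acts as an observer driven by the *decision variables* $\hat w,\hat y$. It leaves every feasible trajectory and its cost unchanged, and it alters the problem only outside the feasible set. This is why the optimal estimate itself can be recovered.

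The results have the following limitations.

- The constants $\delta$ and $1-\gamma_*$ come from worst-case estimates and may be very small. The test $\Psi(\hat\xi)=0$ certifies global optimality without knowledge of them.
- Some noise threshold is unavoidable, as Section V shows.
- If $\Psi(\hat\xi)>0$, the estimate retains its stability guarantee, but the reconstructed sequence is not an admissible model trajectory.
- The constructions below lead to $\gamma>\sqrt\eta$, whereas [1] permits $\gamma\ge\eta$.

## IV. Synthesis of reconstructions

### A. An explicit construction from the differential dynamics

Write $z=(x,w)$ and partition $x=(x_a,x_b)$, where $x_a$ may be empty. Suppose that
$$h(x,u,w)=Hz+h_0(u),\qquad P(x)=\operatorname{diag}(P_a(x_a),P_b),\qquad0\prec P_1\preceq P(x)\preceq P_2.$$
Here $H$ and $P_b$ are constant, and the columns of $H$ belonging to $x_a$ vanish. For $\eta\in(0,1)$ and $Q,R\succ0$, let $T(x)=\operatorname{diag}(\eta P(x),Q)$ and consider
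$$(\partial_zf)^\top P(f(x,u,w))\,\partial_zf\preceq T(x)+H^\top RH.\tag{18}$$
This is the condition of [1, Thm. 2] in the transformed coordinates used there. For empty $x_a$, it is the condition of [1, Cor. 3]. Define
$$\Gamma=T^{-1}H^\top(R^{-1}+HT^{-1}H^\top)^{-1},$$
$$g(x,u,w,\hat y)=f(x',u,w'),\qquad(x',w')=(x,w)+\Gamma\big(\hat y-h(x,u,w)\big).\tag{19}$$
Thus $g$ is a Kalman-type correction followed by a model step. Related uses of contraction metrics for observer design appear in [17], [18].

**Theorem 4 (Reconstruction from LMIs).** Let (18) hold on $\mathbb R^n\times\mathbb U\times\mathbb R^q$. Then $\Gamma$ is constant, and
$$\chi_0=\xi_0,\qquad\chi_{j+1}=g(\chi_j,u_j,\hat w_j,\hat y_j)$$
is a reconstruction with rate $\rho=\sqrt\eta$. For $(\bar P,\bar Q,\bar R)=(P_2,Q,R)$, inequality (7) holds with $\kappa=\lambda_{\max}(P_2,P_1)$.

The proof is in Appendix B.

With the linearized states as auxiliary variables, each step (10) is a convex problem with stagewise structure and size linear in $M$. For constant $P$ and weights $(P,Q,R)$, we have $\kappa=1$. Theorem 2 then gives RGES for *every* $M\ge1$ if, in addition, $\sigma<2(1-\sqrt\gamma)$.

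**Remark 2 (LMIs on the constraint set).** For constant $P$, it suffices to verify (18) on $\mathbb X\times\mathbb U\times\mathbb W$. Let $S=T+H^\top RH$, and let $Z_\epsilon$ be the closed $\epsilon$-neighborhood of $\mathbb X\times\mathbb W$ in $\|\cdot\|_S$. Convolve the $S$-projection onto $Z_\epsilon$ with an even mollifier supported in the $S$-ball of radius $\epsilon$.

The resulting map $\pi$ is $S$-nonexpansive, has bounded second derivatives, takes values in $Z_\epsilon$, and is the identity on $\mathbb X\times\mathbb W$. By Assumption 1, $f\circ\pi$ satisfies (18) globally with $(\eta,Q,R)$ multiplied by $1+O(\epsilon)$. It agrees with $f$ along admissible trajectories, so for small $\epsilon$ it can replace $f$ in (19).

### B. Existence for general detectable systems

Affine outputs and LMI certificates are not needed for existence.

**Theorem 5 (Detectability suffices).** Under Assumptions 1 and 2, a reconstruction exists for every rate $\rho\in(\sqrt\eta,1)$. Consequently, Theorems 1 and 2 apply to every such system. Theorem 3 and Corollary 1 apply if Assumption 3 holds as well.

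The proof is in Appendix C. It uses a Lipschitz extension and gives no bound on the effort of evaluating $\chi_j$. Conversely, (5a) applied to two admissible trajectories is an exponential δ-IOSS estimate. Exponential detectability on the constraint set is therefore necessary for a reconstruction to exist.

## V. Example

Let $\varphi:\mathbb R\to\mathbb R$ be smooth and even, with $\varphi(0)=0$, $\varphi''(0)>0$, and $\varphi(x)=1$ for $x\ge\frac12$. Consider the unconstrained system
$$x_{t+1}=\varphi(x_t)+w_t,\qquad y_t=x_t,$$
with $\bar P=\bar Q=4$, $\bar R=1$, and $\gamma\in(\frac14,1]$. Assumptions 1–3 hold. Condition (18) holds for every $\eta\in(0,1)$ with $P=1$, $Q=2$, and $R=2\sup(\varphi')^2$.

*Local minimizers of (4) can fail for every horizon.* Let $x_t\equiv0$, $w_t\equiv0$, and $\bar x=1$. In terms of the estimated states $s_0,\dots,s_M$, the cost on the region where all $s_j>\frac12$ is
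$$V=\sum_{j=0}^{M-1}\gamma^{M-1-j}\big(4\gamma(s_j-1)^2+s_j^2\big)+4(s_M-1)^2.$$
It has a strict local minimizer at $s_j=4\gamma/(4\gamma+1)>\frac12$ for $j<M$ and $s_M=1$. Starting from $\hat x_0=1$, a local solver can therefore return $\hat x_t=1$ forever.

For $\gamma<1$ close to one and long horizons, the estimator (8) instead converges exponentially by Theorem 2. By Theorem 3, it solves (4) globally from some finite time on.

*The threshold in Theorem 3 cannot be removed.* Let $M=2$ and $\bar x=x_0=0$, so that $y_0=0$ and $y_1=w_0$. Minimizing over the disturbance estimates leaves
$$(4\gamma^2+\gamma)s_0^2+\frac{4\gamma}{4\gamma+1}\big(w_0-\varphi(s_0)\big)^2.$$
This function is even and coercive. It has a strict local maximum at zero if $w_0\varphi''(0)>(4\gamma+1)^2/4$. Problem (4) then has at least two global minimizers, so no strongly convex program has the same solution set.

## VI. Conclusion

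For smooth exponentially detectable systems with convex constraints, the MHE problem with a discount factor near one has a strongly convex relaxation whose constants do not depend on the horizon. For sufficiently long horizons, the relaxation gives a robustly stable estimator after any number of solver iterations. Under stabilizability, it reproduces the globally optimal estimate up to an error caused only by prior errors and disturbances above a fixed threshold. The LMIs of [1] supply the relaxation in closed form. It remains open which reconstruction maximizes the threshold, and how large the threshold is in applications.

## Appendix

### A. Proof of Theorem 3

The first inequality in (16) is Theorem 1(i). For the second, we construct a feasible point of (4) with small cost. It follows $\hat\xi$ away from large disturbances and follows the true trajectory near them.

Write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on $c_1,c_s,L_1,\rho,\gamma_0$. Let $a>0$ be a parameter, fixed at the end. Choose $\varepsilon\in(0,1-\sqrt\tau]$ with $8\varepsilon\nu^2\le a^2$, and set
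$$\theta=1-\varepsilon,\qquad\delta^2=\varepsilon a^2/4,\qquad\gamma_*=\max\{\gamma_0,\sqrt\theta\}.$$
We use the notation of Lemma 1. The quantities $\chi_j$ and $\psi_j$ are evaluated at $\hat\xi$, with $\psi_0:=0$, and $x_j$ is the true state.

**Part I: Good indices.** Define $E_k=\sum_i\alpha_{ki}[b_i]_\delta^2$. Exchanging sums gives
$$\mathcal E:=\sum_k\omega_kE_k\le\frac2\varepsilon\sum_i\omega_i[b_i]_\delta^2.\tag{20}$$
Call $k$ *good* if $E_k\le a^2$ and *bad* otherwise. If $k$ is bad, then $|b_k|^2\le E_k$, because $\alpha_{kk}=1$ and $\delta\le a$.

If $k$ is good, (15) gives $\sum_i\alpha_{ki}|b_i|^2\le2a^2$ and $\sum_i\alpha_{ki}|\Delta_i|^2\le17a^2$. Hence
$$s_i:=|\Delta_i|+|b_i|\le6a\,\alpha_{ki}^{-1/2}.$$
We have $\alpha_{ki}\ge\rho^{k-i}$ for $i\le k$ and $\alpha_{ki}\ge\tau^{i-k}$ for $i\ge k$. For every $j$ within distance one of a good index, summing geometric series therefore gives
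$$\sum_{i\le j}\rho^{j-i}s_i+\sum_{i\ge j}\tau^{i-j}s_i\lesssim a.\tag{21}$$
For such $j$, (5a) and (9a) imply
$$|\chi_j-x_j|+\psi_j+|\hat\xi_j-\xi_j^{\rm d}|\lesssim a.\tag{22}$$

**Part II: Pasting.** Set $\tilde x_j=\operatorname{proj}_{\mathbb X}\chi_j$ for good $j$ and $\tilde x_j=x_j$ for bad $j$. Let $\tilde\xi_0=\tilde x_0$. For $j\ge1$, let $\tilde\xi_j=(\tilde w_{j-1},\tilde y_{j-1})$ equal $\xi_j^\circ$ if both $j-1$ and $j$ are bad, and $\hat\xi_j$ otherwise.

A block $\tilde\xi_j$ differs from $\hat\xi_j$ only if $j$ is bad, and it then equals $\xi_j^\circ$. Therefore
$$V(\tilde\xi)\le V(\hat\xi)+\mathcal E,\qquad|\tilde\xi_j-\xi_j^{\rm d}|\le s_j.\tag{23}$$
The defects of the pasted sequence are
$$m_j=|\tilde x_j-f(\tilde x_{j-1},u_{j-1},\tilde w_{j-1})|+|\tilde y_{j-1}-h(\tilde x_{j-1},u_{j-1},\tilde w_{j-1})|.$$
If $j-1$ and $j$ are both bad, then $m_j=0$. Otherwise, (22) applies at both indices and gives
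$$m_j\lesssim\psi_j+|\tilde x_{j-1}-\chi_{j-1}|+|\tilde x_j-\chi_j|\lesssim a,\qquad|\tilde w_{j-1}|\lesssim a.\tag{24}$$
If both are good, the first bound gives $m_j\lesssim\psi_{j-1}+\psi_j$, since $\operatorname{dist}(\chi_i,\mathbb X)\le\psi_i$. If exactly one is bad, then $am_j\lesssim a^2\le E_{j-1}+E_j$. Using $\omega_j\le\omega_{j-1}/\gamma_0$, we conclude that
$$a\sum_j\omega_jm_j\lesssim a\Psi(\hat\xi)+\mathcal E.\tag{25}$$

**Part III: Repair.** For small $a$, (24) allows Assumption 3 to be applied at every step with $m_j>0$. Do so in the order $j=M,\dots,1$. Repairing step $j$ leaves $\tilde x_0,\dots,\tilde x_{j-1}$ and $\tilde w_0,\dots,\tilde w_{j-2}$ unchanged, so it does not affect the earlier defects.

After recomputing the outputs, we obtain a feasible point $\xi'$ of (4) with $\xi_0'=\tilde\xi_0$ and
$$|\xi_j'-\tilde\xi_j|\lesssim\sum_{1\le i\le j}\rho^{j-i}m_i\lesssim a.$$
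Expanding the squares and using (23) and (6) gives
$$V(\xi')-V(\tilde\xi)\lesssim\sum_i\omega_im_i\sum_{j\ge i}\tau^{j-i}(s_j+a)\lesssim a\sum_i\omega_im_i.$$
The last step uses (21), which is valid whenever $m_i>0$. Together with (23) and (25), this yields
$$V^*\le V(\xi')\le V(\hat\xi)+ca\,\Psi(\hat\xi)+c\,\mathcal E,$$
with $c$ independent of $a$, $\gamma$, $M$, and the data. Fix $a$ small enough for the repair and such that $ca\le\mu$. Then $V^*\le J(\hat\xi)+c\mathcal E$, and (20) proves (16) with $C=2c/\varepsilon$. ∎

### B. Proof of Theorem 4

The following lemma is also used in Appendix C.

**Lemma 2.** Let $s_0=v_0$ and $s_j=G_j(s_{j-1},v_j)$, where each $G_j$ has an $L$-Lipschitz Jacobian. Suppose that, along every solution, $\partial s_j/\partial s_i$ and $\partial s_j/\partial v_i$ have norm at most $c\varrho^{j-i}$, with $c\ge1$ and $\varrho\in(0,1)$. Then the maps $v\mapsto s_j$ satisfy (5) with rate $\varrho$ and
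$$c_1=c,\qquad c_2=\frac{Lc^3}{2\varrho^{3/2}(1-\sqrt\varrho)^2}.$$

*Proof.* Integration along the segment from $v$ to $v+\Delta$ gives (5a). By Cauchy–Schwarz, the resulting state differences $\Delta s_k$ satisfy
$$|\Delta s_{k-1}|^2+|\Delta_k|^2\le\frac{c^2}{\varrho^{3/2}(1-\sqrt\varrho)}\sum_{i\le k}\varrho^{3(k-i)/2}|\Delta_i|^2.$$
The Taylor remainder $\zeta_k$ of $G_k$ is at most $L/2$ times the left-hand side. The linearization error of $s_j$ equals $\sum_{k=1}^j(\partial s_j/\partial s_k)\zeta_k$. Now (5b) follows from
$$\sum_{k=i}^j\varrho^{j-k}\varrho^{3(k-i)/2}\le\frac{\varrho^{j-i}}{1-\sqrt\varrho}.\qquad∎$$

*Proof of Theorem 4.* By the block structure, $T(x)^{-1}H^\top$ is constant and its $x_a$-rows vanish. The same is true of $\Gamma$, so $P(x')=P(x)$ in (19). Also, $g=f$ whenever $\hat y=h(x,u,w)$. This proves the first property in Definition 1.

For a variation $(dz,d\hat y)$, the vector $dz'=dz+\Gamma(d\hat y-H\,dz)$ minimizes $\|v-dz\|_T^2+\|Hv-d\hat y\|_R^2$ over $v$. Thus $(dz',H\,dz')$ is an orthogonal projection of $(dz,d\hat y)$ in the norm defined by $\operatorname{diag}(T,R)$. Applying (18) at $(x',w')$ gives
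$$\|dg\|_{P(g)}^2\le\|dz'\|_T^2+\|H\,dz'\|_R^2\le\eta\|dx\|_{P(x)}^2+\|dw\|_Q^2+\|d\hat y\|_R^2.$$
For the weights $(P_2,Q,R)$ and $\kappa=\lambda_{\max}(P_2,P_1)$, iterating from any stage $i$ yields
$$|d\chi_j|^2\le\kappa\Big(\eta^{j-i}|d\chi_i|^2+\sum_{k=i+1}^j\eta^{j-k}|d\xi_k|^2\Big).$$
Since $\gamma\ge\eta$, integration along a segment gives (7). The Jacobian of $g$ is Lipschitz, so Lemma 2 applies with $\varrho=\sqrt\eta$ and $c=\sqrt\kappa$. For other weights, (5) follows by equivalence of norms. ∎

### C. Proof of Theorem 5

We use Kirszbraun's theorem [19]: a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. All bounds below are uniform in the inputs.

**Part I: A Lipschitz map over one block.** Fix a block of $N$ inputs. For $z=(x,\mathbf w)\in\mathbb R^n\times\mathbb R^{qN}$, let $\Phi(z)$ be the final state and $\Theta(z)$ the output sequence. Both maps have bounded Lipschitz Jacobians.

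Let $\mathcal A$ be the set of $z$ that generate admissible trajectories, and let $\mathcal A_d$ be its closed $d$-neighborhood. If $\mathcal A$ is empty, take $G=0$ in Part III. Otherwise, there is $d>0$, depending only on $N$, $L_1$, and $r$, such that trajectories generated by $\mathcal A_{3d}$ stay in the domain of (2). Iterating (2) gives, for $z,\tilde z\in\mathcal A_{3d}$,
$$|\Phi(z)-\Phi(\tilde z)|^2\le c^2\big(\eta^N|x-\tilde x|^2+|\mathbf w-\tilde{\mathbf w}|^2+|\Theta(z)-\Theta(\tilde z)|^2\big),$$
with $c$ independent of $N$. Choose $N$ such that $c\eta^{N/2}\le\rho^N/2$.

Kirszbraun's theorem, applied with the norm on the right-hand side, provides a Lipschitz map $G_0(z,\mathbf y)$. It is $\rho^N/2$-Lipschitz in $x$ and satisfies $G_0(z,\Theta(z))=\Phi(z)$ on $\mathcal A_{3d}$.

**Part II: Smoothing without losing consistency.** Let $s\in(0,d)$, and let $G_1$ be a mollification of $G_0$ at radius $s^2$. It has the same Lipschitz bounds and bounded second derivatives, and $|G_1-G_0|=O(s^2)$. Let $\phi$ be a smooth probability density supported in the unit ball of $\mathbb R^n$. With $z_v=(x+sv,\mathbf w)$, average along the graph of $\Theta$:
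$$G_2(z,\mathbf y)=\int G_1\big(z_v,\ \mathbf y+\Theta(z_v)-\Theta(z)\big)\phi(v)\,dv.$$
This map has a bounded Lipschitz Jacobian. Since $\partial_x\Theta(z_v)-\partial_x\Theta(z)=O(s)$, we have $\|\partial_xG_2\|\le\rho^N/2+O(s)$.

Set $e(z)=G_1(z,\Theta(z))-\Phi(z)$, which is $O(s^2)$ on $\mathcal A_{3d}$. The consistency error of $G_2$ is
$$E(z):=\Phi(z)-G_2(z,\Theta(z))=\int\big(\Phi(z)-\Phi(z_v)\big)\phi(v)\,dv-\int e(z_v)\phi(v)\,dv.$$
The first integral and its $x$-derivative are $O(s)$. On $\mathcal A_{2d}$, the second integral is $O(s^2)$, and its $x$-derivative is
$$-\frac1s\int e(z_v)\nabla\phi(v)^\top dv=O(s).$$

Let $\vartheta$ be the indicator of $\mathcal A_d$, mollified at radius $d$. It equals one on $\mathcal A$, vanishes outside $\mathcal A_{2d}$, and has first and second derivatives bounded independently of $s$. For small $s$, the map $G=G_2+\vartheta E$ therefore has a bounded Lipschitz Jacobian and satisfies
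$$\|\partial_xG\|\le\rho^N,\qquad G(z,\Theta(z))=\Phi(z)\quad(z\in\mathcal A).$$

**Part III: The reconstruction.** Set $\chi_0=\xi_0$. At the end of each block, set $\chi_{(i+1)N}=G(\chi_{iN},\hat{\mathbf w},\hat{\mathbf y})$, using the inputs and decision variables of that block. At all other times, set $\chi_{j+1}=f(\chi_j,u_j,\hat w_j)$. These maps reproduce admissible trajectories.

Lemma 2 with $\varrho=\rho^N$ gives (5) at multiples of $N$, after adjusting the constants. Every other $\chi_j$ is the image of the preceding block endpoint and fewer than $N$ further components of $\xi$ under a map with a bounded Lipschitz Jacobian. The composition estimate in the proof of Proposition 1 extends (5) to these indices. ∎
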